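# On Fourth Order MAP Inference by MWSS on Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

MAP inference in a Markov random field (MRF) reduces to a maximum weight stable set (MWSS) problem, which is a minimum cut problem if the derived graph is bipartite. Weller and Jebara found an obstruction at order four: their bipartite reduction fails whenever a certain alternating sum $\alpha_4$ is negative. We ask what remains of this obstruction when auxiliary variables are allowed, and find that it becomes a sufficient condition. Every supermodular MRF of order at most four with $\alpha_4\le 0$, with any topology and any number of labels, has an explicit bipartite representation of linear size. This holds even for models that cannot be split into smaller supermodular potentials. We also show that the statement is false at order six.

## 1 INTRODUCTION

Consider an MRF with variables $X_i\in\{0,\dots,k_i-1\}$ and log potentials $\psi_c$ on scopes $c\in C$, where $C$ includes all singletons. Its *order* is the size of its largest scope, and its tables have $N=\sum_c\prod_{i\in c}k_i$ entries. MAP inference asks for a maximizer of the score

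$$\Psi(x)=\sum_{c\in C}\psi_c(x_c).$$

The *nand Markov random field* (NMRF) of Jebara (2009) has a weighted node for each setting of each scope, and an edge between any two nodes that disagree. For binary variables it is bipartite if, after reparameterizing and pruning nodes of weight zero, each node sets all its variables to 0 or all to 1.

Weller & Jebara (2013, section 6) showed that this form is available for every supermodular potential on three binary variables. On four variables it requires

$$\alpha_4=\sum_{x\in\{0,1\}^4}(-1)^{\#\text{zeros in }x}\,\psi(x)\ \ge\ 0 .$$

We study the models on the other side of this boundary. If $\alpha_4\le0$ throughout a supermodular model, can auxiliary variables always restore a bipartite NMRF?

### 1.1 RELATED WORK

Weller (2015) settled which binary pairwise topologies yield perfect NMRFs for all valid potentials. Supermodular scores of any order can be maximized in polynomial time by general methods (Grötschel et al., 1981). Our concern is whether they reduce exactly to a single minimum cut.

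Such reductions are known for binary models of order three (Billionnet & Minoux, 1985; Kolmogorov & Zabih, 2004) and for pairwise multi-label models (Ishikawa, 2003; Schlesinger & Flach, 2006). Ramalingam et al. (2008) encode higher order multi-label potentials, but their transformation does not preserve supermodularity from order four onward.

Two results are closest to ours. Živný et al. (2009) characterized the representable functions of *four binary variables*, and showed that some supermodular functions are not representable. Zalesky (2003) and Živný & Jeavons (2010) gave representable binary classes of any order. These include the supermodular polynomials whose coefficients of degree *three and higher* are all nonpositive. We leave the cubic coefficients free, and allow any number of variables and labels.

Flow methods for sums of submodular costs (Kolmogorov, 2012; Arora et al., 2012; Axiotis et al., 2021) need a decomposition into small submodular terms. So does any use of the four-variable characterization on a larger model. Ramalingam et al. (2011) identify the lack of such a decomposition at order four as an obstacle. Our construction does not need one.

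### 1.2 CONTRIBUTION AND SUMMARY

Section 2 fixes notation. Section 3 introduces auxiliary variables whose weights are linear in the potentials. Section 4 builds to Theorem 5: for models of order at most four with $\alpha_4\le0$, a bipartite representation exists iff the total score is supermodular. Theorem 6 shows that this class has arbitrarily large indecomposable members, so Theorem 5 cannot be obtained one potential at a time.

Section 5 examines the hypotheses. The sign condition cannot be dropped, and Theorem 7 shows that it no longer suffices at order six. We leave order five open.

## 2 BACKGROUND

### 2.1 LITERALS AND CONFIGURATIONS

We use the standard threshold encoding. A *literal* is a statement $X_i\ge a$ with $1\le a<k_i$. We also permit *hard constraints* saying that a literal of one variable implies a literal of another. Write $q\prec p$ if $p\ne q$ and $p$ implies $q$, directly or through a chain of implications. We assume that $\prec$ is acyclic.

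Identify a configuration $x$ with its set of true literals. The feasible configurations are then the down-sets of $\prec$. Write $x_p$ for the indicator of $p\in x$, and put $x_S=\prod_{p\in S}x_p$. The score is *supermodular* if

$$\Psi(x\cup x')+\Psi(x\cap x')\ge\Psi(x)+\Psi(x')$$

for all feasible $x,x'$. Nothing is assumed about the individual $\psi_c$.

Let $\mathcal S$ be the family of antichains of literals whose variables lie in a common scope. It is closed under taking subsets, and $|\mathcal S|\le N$. Expand each table as a polynomial in its literals, and use $x_px_q=x_p$ for $q\prec p$. This gives

$$\Psi(x)=\sum_{S\in\mathcal S}\theta_S\,x_S. \tag{1}$$

We set $\theta_S=0$ for $S\notin\mathcal S$.

### 2.2 MIXED DIFFERENCES

Let $S$ be a set of four literals outside $x$ such that $x\cup T$ is feasible for every $T\subseteq S$. We write $\alpha_4\le0$ if

$$\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,\Psi(x\cup T)\le 0$$

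for all such $x$ and $S$.

Until section 5, the order is at most four. The sum above then equals $\theta_S$, which we also write as $\alpha_S$. Every antichain $S$ of size four admits a suitable $x$, namely the set of literals strictly below some member of $S$. So the condition says exactly that the quartic coefficients in (1) are nonpositive.

For $\{p,q\}\in\mathcal S$, let $\Lambda_{pq}$ be the set of other literals $r$ with $\{p,q,r\}\in\mathcal S$. For $z\in\{0,1\}^{\Lambda_{pq}}$, define

$$s^{pq}(z)=\theta_{pq}+\sum_r\theta_{pqr}z_r+\sum_{\{r,t\}}\alpha_{pqrt}z_rz_t .$$

This is the associativity of $p$ and $q$ in the context $z$.

**Lemma 1.** *If $\Psi$ is supermodular, then $s^{pq}(z)\ge0$ for every down-set $z$ of $\Lambda_{pq}$.*

*Proof.* Let $x$ consist of $z$ and all literals strictly below $p$, $q$ or a member of $z$. Members of $\Lambda_{pq}$ are incomparable with $p$ and $q$. Hence $p,q\notin x$ and $x\cap\Lambda_{pq}=z$. The configurations $x$, $x+p$, $x+q$ and $x+p+q$ are feasible, and by (1),

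$$s^{pq}(z)=\Psi(x+p+q)-\Psi(x+p)-\Psi(x+q)+\Psi(x)\ge0. \qquad\square$$

Put

$$\sigma_{pq}=\sum_{S\supseteq\{p,q\}}\theta_S,\qquad \tau_{pqr}=\sum_{S\supseteq\{p,q,r\}}\theta_S .$$

We shall need two other forms of $s^{pq}$. The first uses $z_rz_t=z_r+z_t-(z_r\vee z_t)$, and the second substitutes $z=1-g$:

$$s^{pq}(z)=\theta_{pq}+\sum_r\tau_{pqr}z_r-\sum_{\{r,t\}}\alpha_{pqrt}(z_r\vee z_t), \tag{2}$$

$$s^{pq}(1-g)=\sigma_{pq}-\sum_r\tau_{pqr}g_r+\sum_{\{r,t\}}\alpha_{pqrt}g_rg_t. \tag{3}$$

### 2.3 BIPARTITE REPRESENTATIONS

Following Weller & Jebara (2013), an $O$ *indicator* is 1 when all variables in a given set are 0, and is 0 otherwise. An $I$ *indicator* does the same for the value 1.

Call $\Psi$ *representable* if $\Psi(x)=\max_y\Phi(x,y)$ for every feasible $x$, where $y$ is a vector of auxiliary binary variables and $\Phi$ is a constant plus a nonnegative combination of $O$ and $I$ indicators. The pruned NMRF of $\Phi$ is bipartite, with one side for each kind of indicator.

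Singleton terms of either sign have this form. So does the penalty for violating an implication $u\le v$, since

$$-Mu(1-v)=Muv+M(1-u)-M. \tag{4}$$

Representability is equivalent to the usual notion for graph cuts, because

$$y_1\cdots y_d=\max_{u\in\{0,1\}}u\,(y_1+\dots+y_d-d+1),$$

and similarly for $O$ indicators.

## 3 A NEW CONSTRUCTION FOR FOURTH ORDER MRFS

A *clause* is a literal or a disjunction of two literals. Let $\mathcal F$ contain every clause, and every conjunction of two clauses, whose literals are distinct and form a member of $\mathcal S$. The order of literals and of clauses is ignored. Each $S\in\mathcal S$ gives at most three formulas, so $|\mathcal F|\le3N$. Assign weights as follows.

| Formula $F$ | Weight $w_F$ |
|---|---|
| $p$ | $3\theta_p+\sum_q\theta_{pq}$ |
| $p\vee q$ | $-\theta_{pq}$ |
| $p\wedge q$ | $2\sigma_{pq}$ |
| $(p\vee q)\wedge r$ | $-\tau_{pqr}$ |
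| $(p\vee q)\wedge(r\vee t)$ | $\alpha_{pqrt}$ |

For instance, take $\max(0,x_1+x_2+x_3+x_4-2)$ on binary variables. Up to an affine function, this is the example with $\alpha_4<0$ given by Weller & Jebara (2013). The twelve formulas with three literals have weight $1$, the three with four literals have weight $-2$, and all others have weight $0$.

**Lemma 2.** *For every feasible $x$, we have $3\Psi(x)=3\theta_\emptyset+\sum_{F\in\mathcal F}w_FF(x)$.*

*Proof.* Write $[pq]=x_p+x_q-(x_p\vee x_q)$, which equals $x_px_q$. Then

$$\begin{aligned}
3x_px_q&=2x_px_q+[pq],\\
3x_px_qx_r&=[pq]x_r+[pr]x_q+[qr]x_p,\\
3x_px_qx_rx_t&=[pq][rt]+[pr][qt]+[pt][qr].
\end{aligned}$$

Expand the right sides. In the expansion of $3x_S$, each conjunction of two clauses with literals in $S$ has coefficient $2$, $-1$ or $1$, according as it has two, three or four literals. Single clauses occur only when $|S|\le2$. Multiplying by $\theta_S$ and summing over $S$ gives the table. □

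We introduce a binary variable $Y_F$ for each formula, taking $Y_p=x_p$ for literals. The view of auxiliary variables as monotone Boolean functions is due to Ramalingam et al. (2011).

For $F,G\in\mathcal F$, write $F\to G$ if $G$ arises from $F$ by one of three steps:

- **(I1)** replacing a literal $p$ by a literal $q\prec p$;
- **(I2)** adding a literal to a clause that has only one;
- **(I3)** deleting one of two clauses.

Call $Y$ *consistent* if $Y_F\le Y_G$ whenever $F\to G$. By (I1), the literals of a consistent $Y$ form a feasible configuration $x$. Conversely, for feasible $x$ the assignment $Y_F=F(x)$ is consistent.

## 4 WHICH FOURTH ORDER MRFS YIELD BIPARTITE NMRFS

Consistency does not force $Y_F=F(x)$. A false formula may be switched on, and a true one may be switched off. We show that neither kind of error increases the total weight. In Lemmas 3 and 4, $\Psi$ is supermodular with $\alpha_4\le0$, and $Y$ is consistent with configuration $x$.

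**Lemma 3.** *The set $\mathcal A=\{F: Y_F=1,\ F(x)=0\}$ has total weight at most $0$.*

*Proof.* Each $F\in\mathcal A$ has a false clause $D$. Either $F=D$ or $F\to D$, so $Y_D=1$. Hence $D\in\mathcal A$, and $D$ has two literals.

Fix such a clause $D=p\vee q$, and put $z_r=Y_{D\wedge r}$ for $r\in\Lambda_{pq}$. By (I1), $z$ is a down-set. By (I3), $z_r=1$ implies $x_r=1$. Let $\mathcal A_D$ consist of

- the clause $D$;
- the formulas $D\wedge r$ with $z_r=1$;
- the formulas $D\wedge(r\vee t)\in\mathcal F$ with $z_r\vee z_t=1$.

All of these belong to $\mathcal A$, using (I2) for the last kind. In each of them $D$ is the only false clause, so the sets $\mathcal A_D$ are disjoint. By (2), the weight of $\mathcal A_D$ is $-s^{pq}(z)$, which is at most $0$ by Lemma 1.

Every member of $\mathcal A$ with at most three literals lies in some $\mathcal A_D$. The remaining members have four literals, so their weights are nonpositive. □

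**Lemma 4.** *The set $\mathcal B=\{F: Y_F=0,\ F(x)=1\}$ has total weight at least $0$.*

*Proof.* A true clause has $Y=1$ by (I2), so each $F\in\mathcal B$ has two clauses. Fix a total order $<$ on literals that extends $\prec$. Define the *witness* of $F$ to be the pair formed by the first true literal of each clause. If the witness is $\{p,q\}$, then $p\wedge q\in\mathcal B$ by (I2).

Fix $p\wedge q\in\mathcal B$, and let $\mathcal B_{pq}$ be the set of members of $\mathcal B$ with witness $\{p,q\}$. It suffices to show that $\mathcal B_{pq}$ has nonnegative weight. For $r\in\Lambda_{pq}$, let $a_r$ and $b_r$ be the indicators of

$$(p\vee r)\wedge q\in\mathcal B_{pq}\qquad\text{and}\qquad p\wedge(q\vee r)\in\mathcal B_{pq}.$$

Thus $a_r=1$ iff both of the following hold:

1. $Y_{(p\vee r)\wedge q}=0$;
2. $x_r=0$ or $p<r$.

Both conditions persist when $r$ is replaced by any $r'\succ r$ in $\Lambda_{pq}$. For the first, this follows from (I1). For the second, it holds because $x$ is a down-set and $r<r'$. So $a$ is an up-set of $\Lambda_{pq}$, and likewise $b$.

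If $(p\vee r)\wedge(q\vee t)\in\mathcal B_{pq}$, then $a_r=b_t=1$ by (I2). Since every $\alpha_{pqrt}\le0$, the weight of $\mathcal B_{pq}$ is at least

$$2\sigma_{pq}-\sum_r\tau_{pqr}(a_r+b_r)+\sum_{\{r,t\}}\alpha_{pqrt}(a_rb_t+b_ra_t). \tag{5}$$

Now sort the two vectors, as is done for graph covers of attractive models (Ruozzi, 2012). Let $g=\min(a,b)$ and $h=\max(a,b)$ coordinatewise. Both are up-sets, and

$$a_r+b_r=g_r+h_r,\qquad a_rb_t+b_ra_t\le g_rg_t+h_rh_t.$$

Using $\alpha_{pqrt}\le0$ again, together with (3), we find that (5) is at least $s^{pq}(1-g)+s^{pq}(1-h)$. Both terms are nonnegative by Lemma 1. □

These lemmas give the main result.

**Theorem 5.** *Consider an MRF of order at most four, with any numbers of labels and any hard constraints, and suppose $\alpha_4\le0$. Then $\Psi$ is representable iff it is supermodular.*

*In that case it is represented by an associative binary pairwise model on at most $3N$ variables, every maximizer of which gives a MAP configuration. Without hard constraints, the bipartite pruned NMRF has $O(N)$ nodes and edges, and its weights take $O(N)$ arithmetic operations to compute. With hard constraints it has $O(N^2)$ nodes and edges.*

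*Proof.* ($\Rightarrow$) The $O$ and $I$ indicators are supermodular, hence so is $\Phi$. If $y,y'$ are optimal for $x,x'$, then

$$\Psi(x\cup x')+\Psi(x\cap x')\ge\Phi(x\cup x',y\cup y')+\Phi(x\cap x',y\cap y')\ge\Psi(x)+\Psi(x').$$

($\Leftarrow$) Take $M>\sum_F|w_F|$ and define

$$\Phi(Y)=\theta_\emptyset+\frac13\sum_Fw_FY_F-M\sum_{F\to G}Y_F(1-Y_G).$$

This is a maximum closure problem (Picard, 1976), and by (4) it has the required form. Every inconsistent $Y$ scores less than every consistent one. For consistent $Y$, Lemmas 2, 3 and 4 give

$$\Phi(Y)-\Psi(x)=\frac13\Big(\sum_{F\in\mathcal A}w_F-\sum_{F\in\mathcal B}w_F\Big)\le0,$$

with equality when $Y_F=F(x)$ for all $F$. Hence $\Phi$ represents $\Psi$, and its maximizers give MAP configurations.

The pruned NMRF has at most one node for each variable. It has one further node for each implication, adjacent to at most two others. This gives the bound $O(N^2)$.

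Without hard constraints, we need only those steps (I1) that lower a threshold by one, since the rest follow by transitivity. Each formula is then the tail of at most four steps (I1), the head of at most four steps (I2), and the tail of at most two steps (I3). This gives the bound $O(N)$. The coefficients $\theta_S$ are found by differencing each table along its axes, and each contributes to a bounded number of weights. □

### 4.1 REMARKS

Models of order three satisfy the sign condition trivially. Representable scores are closed under addition, so nonnegative $O$ and $I$ indicators of any order may be added to the models of Theorem 5.

Linear size is best possible for a single table. With labels read as integers and $M$ large, the function $M\sum_{i<j}x_ix_j-x_1x_2x_3x_4$ has all mixed second differences positive and all mixed fourth differences negative. So the admissible tables fill an open set. In a representation with $\nu$ nodes, each table entry is a fixed constant plus a sum of node weights. Such tables lie in finitely many subspaces of dimension at most $\nu+1$. Hence some admissible tables need $\nu\ge k_1k_2k_3k_4-1$.

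#### 4.1.1 Efficient Detection

Recognizing supermodular quartic polynomials is co-NP-complete in general (Gallo & Simeone, 1989). Our class can be recognized in polynomial time. First read off the signs of the $\alpha_S$. Supermodularity follows from its instances on squares $x,\ x+p,\ x+q,\ x+p+q$, so the converse of Lemma 1 holds. It remains to minimize each $s^{pq}$ over down-sets. Its quadratic coefficients are nonpositive, so this takes one minimum cut.

#### 4.1.2 Indecomposable Models

One might hope to prove Theorem 5 by first reparameterizing so that every potential is supermodular. This is impossible, even if much larger scopes are allowed.

Take binary variables $a,b,z_1,\dots,z_{2m}$ with $m\ge2$ and indices modulo $2m$, and let

$$\Psi_m=a(1-b)\sum_{k\text{ odd}}z_kz_{k+1}+(1-a)b\sum_{k\text{ even}}z_kz_{k+1}+ab\sum_kz_k .$$

**Theorem 6.** *The score $\Psi_m$ is supermodular, has order four and satisfies $\alpha_4\le0$. Whenever it is written as a sum of supermodular functions of its own variables, some summand depends on all $2m+2$ variables.*

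*Proof.* Each nonzero quartic coefficient is $-1$. Call the edge $\{k,k+1\}$ odd or even according to $k$. Let $k'$ and $k''$ be the neighbors of $k$ along its odd and even edges. The second differences that are not identically zero are

$$\begin{aligned}
s^{ab}&=\textstyle\sum_kz_k(1-z_{k+1}),\\
s^{az_k}&=(1-b)z_{k'}+b(1-z_{k''}), & s^{z_kz_{k'}}&=a(1-b),\\
s^{bz_k}&=(1-a)z_{k''}+a(1-z_{k'}), & s^{z_kz_{k''}}&=(1-a)b .
\end{aligned}$$

All are nonnegative, so $\Psi_m$ is supermodular.

Let $\phi$ be a summand. Its second differences vanish wherever those of $\Psi_m$ do. Write $\phi_{00},\phi_{10},\phi_{01},\phi_{11}$ for the functions of $z$ obtained by fixing $(a,b)$. Then $\phi_{00}$ and $\phi_{11}$ are affine. The only nonlinear monomials of $\phi_{10}$ lie on odd edges, and those of $\phi_{01}$ lie on even edges.

Subtract an affine function so that $\phi_{00}=0$ and $\phi_{10}(0)=\phi_{01}(0)=0$. The differences $s^{ab}$, $s^{az_k}$ and $s^{bz_k}$ vanish when all other variables are 0. Therefore

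$$\phi_{10}=\sum_{k\text{ odd}}K_kz_kz_{k+1},\qquad \phi_{01}=\sum_{k\text{ even}}K_kz_kz_{k+1},\qquad \phi_{11}=\sum_k\beta_kz_k$$

for some constants $K_k,\beta_k$. The differences $s^{az_k}$ and $s^{bz_k}$ also vanish when all other variables are 1, which gives $K_{k-1}=\beta_k=K_k$. Thus every summand is a multiple of $\Psi_m$ plus an affine function. At least one of these multiples is nonzero. □

## 5 POSITIVE SIGN AND HIGHER ORDER

The sign condition cannot be dropped. Consider the potential on four binary variables with value $1$ at $0000$ and $1111$, value $-1$ at $1100$, and value $0$ elsewhere. It is supermodular with $\alpha_4=1$, and Živný et al. (2009) proved that it is not representable.

The bound on the order cannot be dropped either. The following example was suggested by the fact that the cycle matroid of $K_4$ is not a gammoid (see Oxley, 2011).

### 5.1 NOTATION

Take one binary variable for each edge of the complete graph on $\{1,2,3,4\}$, and let $E$ be the edge set. A *line* is one of the four stars or one of the three perfect matchings. Each edge lies in three lines, and any two edges lie in exactly one common line. Define

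$$\Psi^*(x)=\sum_{\text{lines }L}x_L-x_E .$$

Then $\Psi^*$ is $0$ on every subset of a triangle, $1$ on a line, $2$ on any four edges, $4$ on any five edges, and $6$ on $E$.

### 5.2 RESULTS

**Theorem 7.** *The score $\Psi^*$, of order six, is supermodular and satisfies $\alpha_4\le0$, but is not representable.*

*Proof.* If $L$ is the line through edges $e$ and $f$, their second difference is $x_{L-e-f}-x_{E-e-f}\ge0$. Each fourth difference is minus the product of the two remaining variables. This proves the first two claims.

Suppose $\Phi$ represents $\Psi^*$. Replace each $I$ indicator by a new binary variable $u$, constrained to be at most each of its arguments. Replace each $O$ indicator by $1-v$, with $v$ constrained to be at least each of its arguments. Identify binary vectors with sets. We obtain a family $\mathcal R$, closed under union and intersection, and an affine function $w$, such that

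$$\Psi^*(x)=\max\{w(R):R\in\mathcal R,\ R\cap E=x\}.$$

Call $R\cap E$ the *trace* of $R$. The function $w$ obeys inclusion–exclusion, and $w(R)\le\Psi^*(R\cap E)$. In particular,

$$w(R\cup R')\ge w(R)+w(R')-\Psi^*(R\cap R'\cap E). \tag{6}$$

For each line $L$, choose $R_L\in\mathcal R$ with trace $L$ and weight $1$. For a nonempty set $A$ of lines, put $U(A)=\bigcup_{L\in A}R_L$ and $\gamma(A)=w(U(A))$. We show that $\gamma(A)=|A|$ in five cases.

*(i) Two lines $L,L'$, not both stars.* Their union has four edges, so $\gamma\le2$, and (6) gives equality. Hence $w(R_L\cap R_{L'})=0$. For any nonempty $A$, it follows that

$$\begin{aligned}
\gamma(A+L)+\gamma(A+L')-\gamma(A+L+L')&=w\big(U(A)\cup(R_L\cap R_{L'})\big)\\
&=\gamma(A)-w\big(U(A)\cap R_L\cap R_{L'}\big)\\
&\ge\gamma(A),
\end{aligned}\tag{7}$$

since the trace of the triple intersection has at most one edge.

*(ii) One star $T$ and $j\le3$ matchings.* We use induction on $j$, the cases $j\le1$ being known. Inequality (7), with two of the matchings as $L,L'$, gives $\gamma\le j+1$. For the reverse, pick a matching $P\in A$ and apply (6) to $U(A-P)$ and $U(\{T,P\})$. Their traces meet in $T$, so $\gamma\ge j+2-1$.

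*(iii) The four lines avoiding an edge $e$.* Write $V_e$ for the corresponding set $U(A)$. The lines are two stars $T,T'$ and two matchings $P,P'$. The traces of $U(\{T,P\})$ and $U(\{T',P'\})$ meet in a triangle, so (6) gives $w(V_e)\ge4$. The trace of $V_e$ is $E-e$, so equality holds.

*(iv) Two stars and all three matchings.* Let $e$ be the edge in neither star. Keep the notation of (iii), and let $P''$ be the matching through $e$. Apply (7) with $A=\{T,P,P'\}$, $L=T'$ and $L'=P''$ to get $\gamma\le4+4-3=5$. The traces of $V_e$ and $R_{P''}$ meet in one edge, so (6) gives $\gamma\ge5$.

*(v) Any six lines.* Choose two edges $e,f$ in the missing line. Then $U(A)=V_e\cup V_f$, so (6) gives $\gamma\ge4+4-2=6$. Equality holds because $\Psi^*(E)=6$.

Now let $K$ be the union of $R_P$ over the three matchings, and put

$$W=\bigcap_{\text{stars }T}(K\cup R_T).$$

Inclusion–exclusion, with (ii), (iv) and (v), gives

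$$w(W)=4\cdot4-6\cdot5+4\cdot6-\gamma(\text{all lines})\ \ge\ 10-6=4. \tag{8}$$

Next put $V=V_{12}\cap V_{13}\cap V_{14}$. The union of any two, or all three, of these sets is $U(A)$, where $A$ consists of all lines except the star at vertex 1. This union contains $K$ and has weight 6. Hence

$$w(V)=3\cdot4-3\cdot6+6=0.$$

Since $K\subseteq W\subseteq V_e\cup K$ for every $e$, we have $V\cup W=\bigcap_{j=2}^4(V_{1j}\cup K)$. By (iv) and (v),

$$w(V\cup W)=3\cdot5-3\cdot6+6=3.$$

Finally, the trace of $V\cap W$ lies in the triangle on $\{2,3,4\}$, so $w(V\cap W)\le0$. Therefore

$$w(W)=w(V\cup W)+w(V\cap W)-w(V)\le3,$$

contradicting (8). □

## 6 CONCLUSIONS

At order four, the sign of $\alpha_4$ that rules out the direct bipartite reduction guarantees one with auxiliary variables. The construction has linear size, accepts any number of labels, and needs supermodularity only of the total score. With hard constraints it remains exact, at no more than quadratic size.

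The guarantee fails at order six. We do not know whether it holds at order five.
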